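\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\W}{\mathcal{W}(\mathbb{R})}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the neural network integral representation for the ReLU activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Petrosyan, Dereventsov and Webster that writes a compactly supported $C^{d+1}$ function as an integral of ReLU units over the sphere $\Sd$.
The proof evaluates one absolutely convergent integral in two ways: polar coordinates give the network, and Cartesian coordinates give the Fourier integral of the target function.
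No inversion formula for the Radon transform is used.
We also shorten the proof of their description of all representations of a univariate function.
\end{abstract}

\section{Introduction}
In this paper we revisit the problem of writing a target function exactly as a shallow neural network of infinite width.
For the ReLU activation, Petrosyan, Dereventsov and Webster~\cite{pdw} gave an explicit outer weight on the unit sphere in terms of the Radon transform of the target.
We prove their theorem, in every dimension and under the same hypotheses, by a single application of Fubini's theorem to a suitable integral.

Additionally, we give brief proofs of their univariate results.
The printed statements need some small corrections, which are listed in Remarks~\ref{rem:sign} and~\ref{rem:uni}.

\subsection{Motivation}
An explicit weight shows how much each neuron contributes to the target, and any quadrature rule turns it into a finite network.
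It is therefore useful to have a derivation that can be checked in full, constants and signs included.
The proof in~\cite{pdw} takes its central step from a reconstruction theorem for Heaviside networks.
Our aim is an argument that contains this step and still fits in about a page.

\subsection{Integral representations of shallow neural networks}
Let $\sigma(z)=\max\{z,0\}$.
A shallow ReLU network is a finite sum $\sum_j c_j\,\sigma(a_j\cdot x+b_j)$, in which each pair $(a_j,b_j)\in\R^d\times\R$ may be rescaled to lie on the unit sphere $\Sd\subset\R^{d+1}$.
Its continuous counterpart is
\begin{equation}\label{eq:star}\tag{$\star$}
	f(x)=\int_{\Sd}c(a,b)\,\sigma(a\cdot x+b)\dd\nu_d(a,b)\qquad\text{for all }x\in\R^d,
\end{equation}
where $\nu_d$ is surface measure and the \emph{weight function} $c$ belongs to $L_1(\Sd,\nu_d)$.
Target functions are taken to be real-valued; vector-valued ones are treated componentwise.

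\subsection{Related work}
The use of the Radon transform for such representations goes back at least to Ito~\cite{ito}.
The established route to the weight in~\eqref{eq:star} has three steps:
\begin{enumerate}
	\item[(a)] invert the Radon transform, so that $f$ becomes an average of ridge functions;
	\item[(b)] expand each ridge profile in ReLU units by means of $\sigma''=\delta$, and show that no affine term is left over;
	\item[(c)] transfer the resulting integral from the cylinder $\mathbb{S}^{d-1}\times\R$ to $\Sd$.
\end{enumerate}
In~\cite{pdw}, step (a) and half of step (b) are supplied by Proposition~8.1 of Kainen, K\r{u}rkov\'a and Vogt~\cite{kkv}.
Ongie, Willett, Soudry and Srebro~\cite{ongie} found the corresponding weight on the cylinder at the same time, by inverting the dual Radon transform.
The most concise version of (a) and (b) that we know is that of He and Tian~\cite[Section~2]{hetian}; see also~\cite{msx}.
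Their Proposition~2.1 allows less smoothness and covers powers of the ReLU, but it is stated on the cylinder and modulo a polynomial.
A different approach, through spherical harmonics, gives weights on $\Sd$ in the form of series~\cite{bach,lmx}.

Both halves of our argument have precedents.
The polar half is the computation, going back to L\'evy, that relates the L\'evy measure of a symmetric $1$-stable law to its spectral measure; see~\cite[Section~14]{sato}.
Extending a function on the sphere homogeneously and applying the Fourier transform is also a standard way to study the kernel $|u\cdot v|$ in convex geometry~\cite{koldobsky}.
The Cartesian half, a Fourier transform in $b$ followed by Fourier inversion in $a$, is the idea of Irie and Miyake~\cite{irie} for integrable activations.
It also underlies the Fourier slice method of Sonoda, Ishikawa and Ikeda~\cite{sii}, which treats the ReLU as a tempered distribution and produces weights on $\R^{d+1}$.
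Our contribution is to join the two halves into a proof of~\eqref{eq:star}, which to our knowledge has not been done before.

For $d=1$ we use the splitting of a weight into even and odd parts, as in~\cite{savarese,ongie,pdw}.
There our contribution is only a more economical arrangement.

\subsection{Our approach}
We replace steps (a)--(c) by the elementary identity
\begin{equation}\label{eq:levy}
	\int_0^\infty\frac{1-\cos rz}{r^2}\dd r=\frac{\pi}{2}\,|z|,\qquad z\in\R.
\end{equation}
The formula for the weight $c_f$ makes sense off the sphere, where it is even and homogeneous of degree $-d-2$.
Consider
\[
	\int_{\R^{d+1}}c_f(a,b)\,\big(1-\cos(a\cdot x+b)\big)\dd a\dd b .
\]
By~\eqref{eq:levy}, integrating along rays gives $\pi$ times the network.
Integrating in $b$ first tests $c_f(a,\cdot)$ only at the frequencies $0$ and $\pm1$, and leaves $\pi$ times the Fourier integral of $f$.

In this way $\sigma$ is never differentiated or Fourier transformed, no affine remainder appears, and the cylinder plays no role.
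The only preparation is to check that $c_f$ is integrable and to compute its Fourier transform in $b$.
A self-contained proof along the lines of~\cite{hetian} needs these two facts as well, in addition to (a)--(c).

\section{Main results}
We first fix notation.
Let $d\ge1$ and let $f\in C^{d+1}(\R^d)$ have compact support.
For a unit vector $\omega\in\R^d$ and $t\in\R$, the Radon transform
\[
	\mathcal{R}[f](\omega,t)=\int_{\omega^\perp}f(y-t\omega)\dd y
\]
is the integral of $f$ over the hyperplane $\omega\cdot x+t=0$; for $d=1$ it equals $f(-t\omega)$.
The Hilbert transform, which always acts in the scalar variable, is
\[
	\mathcal{H}[g](t)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{g(z)}{t-z}\dd z
	=\frac1\pi\int_0^\infty\frac{g(t-z)-g(t+z)}{z}\dd z .
\]

\begin{theorem}[{\cite[Theorem~1]{pdw}}]\label{thm:main}
Let $f\in C^{d+1}(\R^d)$ have compact support.
For $a\ne0$ and $b\in\R$ put $(\omega,t)=(a,b)/\|a\|$ and
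\[
	c_f(a,b)=\frac{1}{2(2\pi)^{d-1}\,\|a\|^{d+2}}\times
	\begin{cases}
		(-1)^{(d-1)/2}\,\partial_t^{d+1}\mathcal{R}[f](\omega,t)&\text{for odd }d,\\[3pt]
		(-1)^{(d-2)/2}\,\partial_t^{d+1}\mathcal{H}\big[\mathcal{R}[f](\omega,\cdot)\big](t)&\text{for even }d.
	\end{cases}
\]
Then $c_f\in L_1(\Sd,\nu_d)$, and for every $x\in\R^d$
\[
	f(x)=\int_{\Sd}c_f(a,b)\,\sigma(a\cdot x+b)\dd\nu_d(a,b).
\]
\end{theorem}

For even $d$ the last derivative exists for almost every $t$, as the proof shows.
We set $c_f=0$ where it does not exist, and also where $a=0$.

\begin{remark}\label{rem:sign}
In~\cite{pdw} the factor $\sigma(a\cdot x+b)$ is included in the symbol $c_f$, and the derivative is written $\partial/\partial b$.
The proof and the univariate formula given there show that it is the derivative in the normalized offset $t$.
The signs printed there are $(-1)^{(d+1)/2}$ and $(-1)^{d/2}$, which would produce $-f$.
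Ours agree with the univariate formula of~\cite{pdw}, namely $c_f(a,b)=f''(-b/a)/(2|a|^3)$.
\end{remark}

\subsection{Univariate target functions}
For $d=1$ we write $(a,b)=(\cos\phi,\sin\phi)$ and regard weights as $2\pi$-periodic functions of $\phi$, defined almost everywhere.
Let $\W$ consist of the functions $g\in C^1(\R)$ for which $g'$ is locally absolutely continuous and
\[
	\lim_{x\to\pm\infty}g(x)=\lim_{x\to\pm\infty}xg'(x)=0,\qquad
	\int_\R|g''(x)|\sqrt{1+x^2}\dd x<\infty .
\]
Put $s(\phi)=\sin\phi\,\sgn(\cos\phi)$ and $\langle c,e\rangle=\int_0^{2\pi}c(\phi)e(\phi)\dd\phi$.
The next theorem identifies the representable functions together with all of their weights.

\begin{theorem}[{\cite[Theorem~2]{pdw}}]\label{thm:uni}
A function $f:\R\to\R$ satisfies~\eqref{eq:star} for some $c\in L_1[0,2\pi]$ if and only if
\begin{equation}\label{eq:f}
	f(x)=g(x)+\alpha x+\beta+\gamma\,(x\arctan x+1)+\eta\arctan x
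\end{equation}
with $g\in\W$ and $\alpha,\beta,\gamma,\eta\in\R$.
This decomposition is unique, and the weights of $f$ are exactly
\begin{equation}\label{eq:c}
	c(\phi)=\frac{g''(-\tan\phi)}{2|\cos\phi|^3}+\frac{k''(-\tan\phi)}{2\cos^3\phi}
	+\frac2\pi(\alpha\cos\phi+\beta\sin\phi)+\gamma\,|\cos\phi|+\eta\,s(\phi),
\end{equation}
where $k$ ranges over $\W$.
Each of them satisfies
\begin{equation}\label{eq:coef}
	\alpha=\tfrac12\langle c,\cos\rangle,\quad
	\beta=\tfrac12\langle c,\sin\rangle,\quad
	\gamma=\tfrac1\pi\langle c,|\cos|\rangle,\quad
	\eta=\tfrac1\pi\langle c,s\rangle .
\end{equation}
\end{theorem}

The two remaining results of~\cite{pdw} are quick consequences.

\begin{theorem}[{\cite[Theorems~3 and~4]{pdw}}]\label{thm:min}
The class $\W$ consists of the functions that have a weight orthogonal to $\cos\phi$ and $\sin\phi$ on each of the intervals $[-\pi/2,\pi/2]$ and $[\pi/2,3\pi/2]$.
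Among all weights of a function $f\in\W$, the weight $c_f(\phi)=f''(-\tan\phi)/(2|\cos\phi|^3)$ has the least $L_1$-norm.
\end{theorem}

\begin{remark}\label{rem:uni}
The definition of $\W$ in~\cite{pdw} asks only that $g''$ exist almost everywhere, but absolute continuity of $g'$ is necessary.
Every representable function has this property, by~\eqref{eq:N} below, whereas a compactly supported $g$ with a Cantor-type derivative does not.
We have also adjusted the constants in~\eqref{eq:c} and~\eqref{eq:coef}, and written $g''$ for $f''$ in~\eqref{eq:c}, so that $\alpha,\beta,\gamma,\eta$ denote the same numbers throughout.
\end{remark}

\section{Conclusion}
An even ReLU network on $\Sd$ is, up to the factor $\pi$, a network on $\R^{d+1}$ with activation $1-\cos$ and a homogeneous weight.
For the weight of~\cite{pdw}, the latter network is the Fourier integral of the target.
This proves the representation formula with its exact constant, by the same computation in odd and even dimensions.

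\appendix

\section{Proof of Theorem~\ref{thm:main}}
Write $\kappa=1/(2(2\pi)^{d-1})$ and $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}\dd y$.
We use Plancherel's theorem and two other textbook facts.
First, $f(x)=(2\pi)^{-d}\int\hat f(\xi)e^{i\xi\cdot x}\dd\xi$ at every $x$ if $f$ is continuous and $f,\hat f\in L_1$.
Second, for $g\in C_c^1(\R)$ the function $\mathcal{H}[g]$ lies in $L_2$ and has Fourier transform $-i\sgn(r)\,\hat g(r)$; see~\cite[Chapters~II and~III]{stein}.

\begin{lemma}\label{lem:weight}
The function $c_f$ is even, homogeneous of degree $-d-2$, and integrable on $\Sd$.
For every $a\neq0$ we have $c_f(a,\cdot)\in L_1(\R)$ and
\begin{equation}\label{eq:slice}
	\int_\R c_f(a,b)\,e^{irb}\dd b=-\kappa\,|r|^{d+1}\hat f(ra)\qquad\text{for all }r\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Homogeneity is visible in the definition, and $c_f$ is Borel because it is obtained from a continuous function by partial differentiation.
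It is even because $\mathcal{R}[f](-\omega,-t)=\mathcal{R}[f](\omega,t)$, while $\partial_t$ and $\mathcal{H}$ each reverse parity and are applied an even number of times in total.

Let $f$ be supported in $\|y\|\le\rho$, and put $P_a(b)=\|a\|^{-1}\mathcal{R}[f](a/\|a\|,b/\|a\|)$.
This function is of class $C^{d+1}$, is supported in $|b|\le\rho\|a\|$, and satisfies $|P_a^{(d+1)}|\le C\|a\|^{-d-2}$; here and below $C$ depends only on $f$ and $d$.
For $h$ continuous on that interval, Fubini's theorem gives
\begin{equation}\label{eq:push}
	\int P_a(b)\,h(b)\dd b=\int f(y)\,h(-a\cdot y)\dd y .
\end{equation}
Since $\mathcal{H}$ commutes with dilations, $c_f(a,\cdot)=\kappa\,TP_a$, where
\[
	T=(-1)^{(d-1)/2}\,\partial^{d+1}\quad(d\text{ odd}),\qquad
	T=(-1)^{(d-2)/2}\,\partial^{d+1}\mathcal{H}\quad(d\text{ even}).
\]
In both cases $T$ has the Fourier multiplier $-|r|^{d+1}$.
By Plancherel's theorem $\mathcal{H}[P_a]$, like $P_a$, has $d+1$ derivatives in $L_2$, so $TP_a$ exists almost everywhere and
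\begin{equation}\label{eq:l2}
	\|c_f(a,\cdot)\|_{L_2(\R)}=\kappa\,\|P_a^{(d+1)}\|_{L_2(\R)}\le C\|a\|^{-d-3/2}.
\end{equation}
For $|b|>\rho\|a\|$ we have $P_a(b)=0$ and, by~\eqref{eq:push}, $\mathcal{H}[P_a](b)=\frac1\pi\int f(y)(b+a\cdot y)^{-1}\dd y$.
Differentiating $d+1$ times, we obtain
\begin{equation}\label{eq:tail}
	|c_f(a,b)|\le C|b|^{-d-2}\qquad\text{for }|b|\ge2\rho\|a\| .
\end{equation}

By~\eqref{eq:l2} and~\eqref{eq:tail}, $c_f(a,\cdot)$ is integrable.
The multiplier of $T$ and~\eqref{eq:push} with $h(b)=e^{irb}$ now give~\eqref{eq:slice} for almost every $r$, and hence for every $r$, as both sides are continuous.

Finally, consider the shell $1\le\|(a,b)\|\le2$.
On the part where $|b|\ge2\rho\|a\|$, the function $c_f$ is bounded by~\eqref{eq:tail}.
On the rest $\|a\|$ is bounded below, so $c_f$ is square integrable there by~\eqref{eq:l2}.
Thus $c_f$ is integrable on the shell and, by homogeneity, on $\Sd$.
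\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\in\R^d$ and let
\[
	I=\int_{\R^{d+1}}c_f(a,b)\,\big(1-\cos(a\cdot x+b)\big)\dd a\dd b .
\]
In polar coordinates the volume element contributes $r^d$ and the weight contributes $r^{-d-2}$.
Hence~\eqref{eq:levy} gives
\[
	I=\frac\pi2\int_{\Sd}c_f(a,b)\,|a\cdot x+b|\dd\nu_d
	=\pi\int_{\Sd}c_f(a,b)\,\sigma(a\cdot x+b)\dd\nu_d ,
\]
where the second equality holds because $c_f$ is even and $|z|=\sigma(z)+\sigma(-z)$.
Since $1-\cos\ge0$, the same computation with $|c_f|$ shows that $I$ converges absolutely.

We may therefore also integrate in $b$ first.
By~\eqref{eq:slice} at $r=0$ and $r=1$,
\[
	I=\kappa\,\operatorname{Re}\int_{\R^d}\hat f(a)\,e^{ia\cdot x}\dd a=\kappa\,(2\pi)^df(x)=\pi f(x).
\]
Fourier inversion applies because $|\hat f(a)|\le C(1+\|a\|)^{-d-1}$ for $f\in C_c^{d+1}(\R^d)$.
Comparing the two values of $I$ proves the theorem.
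\end{proof}

\section{Proof of Theorem~\ref{thm:uni}}
Let $X$ be the space of functions $p$ with $\int_\R|p(z)|\sqrt{1+z^2}\dd z<\infty$.
For $p\in X$ set
\[
	Kp(x)=\frac12\int_\R p(z)\,|x-z|\dd z,\qquad Ap(x)=\frac12\int_\R p(z)\,(x-z)\dd z .
\]
Then $(Kp)'(x)=\frac12\int p(z)\sgn(x-z)\dd z$ is absolutely continuous, and $(Kp)''=p$ almost everywhere.

\begin{lemma}\label{lem:W}
The map $g\mapsto g''$ is a bijection from $\W$ onto $\{p\in X:Ap=0\}$, with inverse $K$.
\end{lemma}

\begin{proof}
Let $g\in\W$.
The function $z\mapsto g(z)+(x-z)g'(z)$ vanishes at $\pm\infty$ and has derivative $(x-z)g''(z)$, so
\[
	g(x)=\int_{-\infty}^x(x-z)g''(z)\dd z=\int_x^\infty(z-x)g''(z)\dd z .
\]
Adding and subtracting the two integrals gives $Kg''=g$ and $Ag''=0$.

Conversely, let $Ap=0$ and $g=Kp$.
Then $g(x)=(Kp-Ap)(x)=\int_x^\infty(z-x)p(z)\dd z$.
For $x>0$ both $|g(x)|$ and $|xg'(x)|$ are therefore at most $\int_x^\infty z|p(z)|\dd z$, which tends to $0$ as $x\to\infty$.
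Using $Kp+Ap$ for $x\to-\infty$, we conclude that $g\in\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Denote the right-hand side of~\eqref{eq:star} by $N[c](x)$.
Splitting $c$ into its even and odd parts under $\phi\mapsto\phi+\pi$, we write it uniquely as
\[
	c(\phi)=\frac{p(z)}{2|\cos\phi|^3}+\frac{q(z)}{2\cos^3\phi},\qquad z=-\tan\phi .
\]
On each of the half-circles $\pm\cos\phi>0$ we have $|\mathrm{d}\phi|=\cos^2\phi\,|\mathrm{d}z|$, $\cos^2\phi=1/(1+z^2)$, and $x\cos\phi+\sin\phi=(x-z)\cos\phi$.
Hence $c\in L_1$ if and only if $p,q\in X$, and in that case
\begin{gather}
	N[c]=Kp+Aq,\label{eq:N}\\
	2Ap(x)=x\langle c,|\cos|\rangle+\langle c,s\rangle,\qquad
	2Aq(x)=x\langle c,\cos\rangle+\langle c,\sin\rangle .\label{eq:A}
\end{gather}
By Lemma~\ref{lem:W}, $c$ is thus orthogonal to the four functions $\cos,\sin,|\cos|,s$ exactly when $p=g''$ and $q=k''$ with $g,k\in\W$, and then $N[c]=g$.

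Next we apply $N$ to these four functions.
For $\cos$ and $\sin$ we have $p=0$, so~\eqref{eq:N} and~\eqref{eq:A} give $\pi x/2$ and $\pi/2$.
For $|\cos|$ and $s$ we have $q=0$, while $p$ equals $2(1+z^2)^{-2}$ and $-2z(1+z^2)^{-2}$ respectively.
Then $Kp$ equals $x\arctan x+1$ and $\arctan x$ respectively: the second derivatives agree, and so do the values and slopes at $0$, because $\int_\R|z|(1+z^2)^{-2}\dd z=1$.

The four functions are bounded and mutually orthogonal, each with squared norm $\pi$.
It follows that the integrable weights are precisely the functions~\eqref{eq:c}, that their coefficients are given by~\eqref{eq:coef}, and that $N$ maps~\eqref{eq:c} to~\eqref{eq:f}.
Finally, \eqref{eq:f} implies
\[
	f(x)=\big(\alpha\pm\tfrac\pi2\gamma\big)x+\big(\beta\pm\tfrac\pi2\eta\big)+o(1)\qquad\text{as }x\to\pm\infty .
\]
So $f$ determines $\alpha,\beta,\gamma,\eta$ and $g$, and only $k$ is free.
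\end{proof}

\section{Proof of Theorem~\ref{thm:min}}
By Theorem~\ref{thm:uni}, $f\in\W$ if and only if $f$ has a weight for which the four numbers~\eqref{eq:coef} vanish.
Taking sums and differences turns this into the stated orthogonality on the two half-circles.
For such $f$, formula~\eqref{eq:c} shows that $c_f$ is a weight and that every weight $c$ satisfies $c_f(\phi)=\frac12\big(c(\phi)+c(\phi+\pi)\big)$.
Hence $\|c_f\|_1\le\|c\|_1$. \qed

\end{document}
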